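# On uniformity of strong metric subregularity: a short proof around the reference point and a counterexample at it

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of T. Roubal and J. Valdman states that if the mappings $f(t,\cdot)+F$ are strongly metrically subregular around the points of a compact set, then one constant and one size of neighborhoods serve the whole set. We prove this with one convergent subsequence and one triangle inequality, using no auxiliary result. The theorem has a second assertion, on a uniform neighborhood for subregularity *at* the reference points. We show that it is false as stated and identify the missing assumption. We also show that it holds along paths with the uniform semismooth\* property, and we deduce the grid error estimate for the semismooth\* path-following method.

## 1 Introduction

Strong metric subregularity *around* a point was defined in 2022 by H. Gfrerer and J. Outrata [6], in a study that grew out of their semismooth\* Newton method [5]. The property supplies the bounded matrices needed in the Newton step [1]. To follow a solution of the parametric inclusion

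$$0\in G_t(x):=f(t,x)+F(x),$$

one needs bounds that do not depend on $t$.

A. Dontchev, M. Krastanov, R. Rockafellar, and V. Veliov [4] developed path-following for strongly regular variational inequalities. R. Cibulka, J. Preininger, and T. Roubal [3] proved that regularity and strong regularity are uniform on compact sets. Adapting their argument, T. Roubal and J. Valdman [8, Theorem 4.2] stated two conclusions for strong subregularity: uniformity *around* the reference points, labeled (iii), and uniformity *at* them, labeled (iv). They prove (iii) and say that (iv) follows similarly. The statement and its proof reappear in [7, Theorem 3.2], and we know of no other proof. All our comments on [7] and [8] refer to the arXiv versions.

That proof has four stages. It establishes a perturbation theorem for mappings whose values are truncated to a ball. It then removes the truncation by a case distinction, moves the centers of the neighborhoods, and merges the constants over a finite subcover.

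Our proof of (iii) omits the first three stages and replaces the fourth by a subsequence. Arguing by contradiction leaves a single point of a single graph to examine, so no sizes of neighborhoods have to be computed. No truncation is needed, because the inequality defining strong subregularity holds for all values of the mapping. What remains is the classical one-line estimate for calm perturbations, which goes back to A. Dontchev (see [2, Theorem 2.1]) and which we write out.

Conclusion (iv) cannot be proved, since it fails for $G_t(x)=|x|-t$. We prove two corrected versions instead.

Section 2 fixes the definitions. Section 3 contains the main theorem and its complete proof. Section 4 settles conclusion (iv). Section 5 applies the main theorem to path-following.

## 2 Preliminaries

Throughout, $(P,d)$ is a metric space and $X,Y$ are normed spaces. Completeness, assumed in [7, 8], is not needed. We write $\mathbb B[x,r]$ for a closed ball and put $\|(x,y)\|:=\max\{\|x\|,\|y\|\}$. We shorten "strongly metrically subregular" to "strongly subregular".

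**Definition 2.1.** Let $H:X\rightrightarrows Y$, $(\bar x,\bar y)\in\operatorname{gph}H$, and $\kappa>0$. The mapping $H$ is:

(a) *strongly subregular at* $(\bar x,\bar y)$ with constant $\kappa$ if there is $r>0$, called a *radius*, such that
$$\|u-\bar x\|\le\kappa\|v-\bar y\|\quad\text{for each } u\in\mathbb B[\bar x,r]\text{ and each } v\in H(u);$$

(b) *strongly subregular around* $(\bar x,\bar y)$ with constant $\kappa$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ if it is strongly subregular with constant $\kappa$ at each point of $\operatorname{gph}H\cap(U\times V)$.

The inequality in (a) is the usual $\|u-\bar x\|\le\kappa\operatorname{dist}(\bar y,H(u))$. In (b) the constant is common to all the points, while the radius may vary. This is the notion of [6, Definition 2.8] and [7, Definition 2.1]. The wording of [8, Definition 2.5] leaves the common constant implicit, but the proof of [8, Theorem 4.2] starts from it, and conclusion (iii) cannot hold without it.

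The remaining notation is used only in Section 5. The space $\mathbb R^n$ carries the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. A vector $z^*$ is a *regular normal* to a set $C$ at $z\in C$ if $\langle z^*,w-z\rangle\le o(\|w-z\|)$ for $w\in C$. Limits of regular normals at points of $C$ tending to $z$ form the cone $N_C(z)$. For $H:\mathbb R^n\rightrightarrows\mathbb R^n$ and $(x,y)\in\operatorname{gph}H$, the *limiting coderivative* is given by
$$\operatorname{gph}D^*H(x,y):=\{(y^*,x^*):(x^*,-y^*)\in N_{\operatorname{gph}H}(x,y)\}.$$
The set $\mathcal A_{\rm reg}H(x,y)$ consists of the pairs $(A,B)$ of $n\times n$ matrices such that $A$ is invertible and the rows satisfy $(B_i^T,A_i^T)\in\operatorname{gph}D^*H(x,y)$ for $i=1,\dots,n$.

## 3 Uniform strong subregularity around the reference point

The following is [8, Theorem 4.2(iii)], with the original labels.

**Theorem 3.1.** *Let $\Omega\subset P\times X$ be compact, let $F:X\rightrightarrows Y$, and let $f:P\times X\to Y$ be continuous. Put $G_t:=f(t,\cdot)+F$. Assume that for each $(t,\bar x)\in\Omega$:*

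(i) *$G_t$ is strongly subregular around $(\bar x,0)$;*

(ii) *for each $\mu>0$ there is $\alpha>0$ such that $f(t,\cdot)-f(s,\cdot)$ is Lipschitz on $\mathbb B[\bar x,\alpha]$ with constant $\mu$ whenever $d(s,t)\le\alpha$.*

*Then:*

(iii) *there are $a,b,\kappa>0$ such that, for all $(t,\bar x)\in\Omega$, the mapping $G_t$ is strongly subregular around $(\bar x,0)$ with constant $\kappa$ and neighborhoods $\mathbb B[\bar x,a]$ and $\mathbb B[0,b]$.*

**Proof.** Suppose not. Then for each $k\in\mathbb N$ there are $(t_k,\bar x_k)\in\Omega$ and $(x_k,y_k)\in\operatorname{gph}G_{t_k}$, with $\|(x_k-\bar x_k,y_k)\|\le1/k$, such that $G_{t_k}$ is not strongly subregular at $(x_k,y_k)$ with constant $k$. Along a subsequence, $(t_k,\bar x_k)\to(t,\bar x)\in\Omega$. For this limit, take $\kappa,U,V$ from (i), and take $\alpha$ from (ii) with $\mu:=1/(2\kappa)$.

Put $g_k:=f(t,\cdot)-f(t_k,\cdot)$, so that $G_t=G_{t_k}+g_k$. The points $z_k:=(x_k,\,y_k+g_k(x_k))$ lie in $\operatorname{gph}G_t$, and they tend to $(\bar x,0)$ because $f$ is continuous. Fix $k\ge2\kappa$ in the subsequence with $z_k\in U\times V$, $d(t_k,t)\le\alpha$, and $\|x_k-\bar x\|\le\alpha/2$. By (i), $G_t$ is strongly subregular at $z_k$ with constant $\kappa$ and some radius $r$.

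Let $\|u-x_k\|\le\min\{r,\alpha/2\}$ and $v\in G_{t_k}(u)$. Then $v+g_k(u)\in G_t(u)$, and so
$$\|u-x_k\|\le\kappa\,\|v+g_k(u)-y_k-g_k(x_k)\|\le\kappa\|v-y_k\|+\tfrac12\|u-x_k\|.$$
Hence $\|u-x_k\|\le2\kappa\|v-y_k\|\le k\|v-y_k\|$, contrary to the choice of $(x_k,y_k)$. ∎

The version for continuous paths, [8, Theorem 4.4(iii)], is a special case.

**Corollary 3.1.** *Let $F$, $f$, and $G_t$ be as above with $P=[0,T]$, and let $x:[0,T]\to X$ and $p:[0,T]\to Y$ be continuous. Assume that, for each $t$, the mapping $G_t$ is strongly subregular around $(x(t),p(t))$ and (ii) holds at $(t,x(t))$. Then there are $a,b,\kappa>0$ such that every $G_t$ is strongly subregular around $(x(t),p(t))$ with constant $\kappa$ and neighborhoods $\mathbb B[x(t),a]$ and $\mathbb B[p(t),b]$.*

**Proof.** Apply Theorem 3.1 to $(t,u)\mapsto f(t,u)-p(t)$ and $\Omega:=\{(t,x(t)):t\in[0,T]\}$. Subtracting $p(t)$ does not affect (ii). ∎

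## 4 Uniform strong subregularity at the reference point

The second conclusion of [8, Theorem 4.2] is the following:

(iv) *there are $\kappa',c>0$ such that, for all $(t,\bar x)\in\Omega$, the mapping $G_t$ is strongly subregular at $(\bar x,0)$ with constant $\kappa'$ and radius $c$.*

Theorem 3.1 already gives a uniform constant. A uniform radius need not exist.

**Example 4.1.** Let $P=[0,1]$, $X=Y=\mathbb R$, and
$$f(t,x):=-t,\qquad F(x):=\{|x|\},\qquad\Omega:=\{(t,t):t\in[0,1]\}.$$
For each $x\in\mathbb R$, including $x=0$, we have $\big||u|-|x|\big|=|u-x|$ for all $u$ near $x$. Thus $G_t$ is strongly subregular with constant $1$ at every point of its graph, and (i) holds. Condition (ii) holds because $f(t,\cdot)-f(s,\cdot)$ is constant.

However, $0\in G_t(-t)$. For $t>0$, every radius at $(t,0)$ is therefore smaller than $2t$, whatever the constant. So (iv) fails.

The same data refute [8, Theorems 4.3 and 4.4(iv)] and their counterparts in [7]. The related mapping $x\mapsto\{-x,x\}$ is used in [2, Section 1] to separate strong subregularity from strong regularity.

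We say that $H$ is strongly subregular around a point *with a common radius* if, for some $\kappa$, $U$, and $V$, one radius serves all the points in Definition 2.1(b). This property restores (iv). Part (b) below shows that no weaker condition on the individual mappings, added to (i), does so.

**Proposition 4.1.**

(a) *In the setting of Theorem 3.1, assume that (i) holds with a common radius, which may depend on $(t,\bar x)\in\Omega$. Then (iv) holds.*

(b) *Let $F$ be strongly subregular around $(\bar x,0)$, but not with a common radius. Put $P:=Y$ and $f(t,x):=-t$. Then there is a compact set $\Omega\ni(0,\bar x)$ for which (i) and (ii) hold and (iv) fails.*

**Proof.** (a) Otherwise there are $(t_k,\bar x_k)\in\Omega$ such that $G_{t_k}$ is not strongly subregular at $(x_k,y_k):=(\bar x_k,0)$ with constant $k$ and radius $1/k$. For all large $k$ in a subsequence, the proof of Theorem 3.1 gives the constant $2\kappa$ and the radius $\min\{r,\alpha/2\}$ at this point. Since $r$ is now independent of $k$, this is a contradiction.

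(b) Take open $U,V$ as in Definition 2.1(b). For each $k$ there is $(x_k,y_k)\in\operatorname{gph}F\cap(U\times V)$, within $1/k$ of $(\bar x,0)$, at which $F$ is not strongly subregular with constant $k$ and radius $1/k$. The set $\Omega:=\{(y_k,x_k):k\in\mathbb N\}\cup\{(0,\bar x)\}$ is compact, and (iv) fails because $G_{y_k}=F-y_k$. Condition (i) holds because $U\times V$ is a neighborhood of each $(x_k,y_k)$, and (ii) is trivial. ∎

## 5 Uniform semismooth\* path-following method

Let the mappings $G_t:\mathbb R^n\rightrightarrows\mathbb R^n$, $t\in[0,T]$, have closed graphs, and let $x(\cdot)$ be continuous with $0\in G_t(x(t))$. We assume the uniform semismooth\* condition of [8]:

**(S)** For each $\varepsilon>0$ there is $\beta>0$ such that
$$|\langle x^*,u-x(t)\rangle-\langle y^*,y\rangle|\le\varepsilon\|(x^*,y^*)\|\,\|(u-x(t),y)\|$$
whenever $t\in[0,T]$, $(u,y)\in\operatorname{gph}G_t$, $\|(u-x(t),y)\|\le\beta$, and $(y^*,x^*)\in\operatorname{gph}D^*G_t(u,y)$.

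We first show that (S) also restores (iv). The next lemma is known with a better constant; see M. Benko and P. Mehlitz [1, Proposition 2.8]. We include a standard penalty proof.

**Lemma 5.1.** *Let $H:\mathbb R^n\rightrightarrows\mathbb R^n$ have a closed graph and be strongly subregular at $(x,y)$ with constant $\kappa$. For each unit vector $e$ there is $y^*$ with $\|y^*\|\le2\kappa$ and $(y^*,e)\in\operatorname{gph}D^*H(x,y)$.*

**Proof.** Let $r$ be a radius. For $j\in\mathbb N$, the function $(u,v)\mapsto\frac j2\|v-y\|^2-\langle e,u-x\rangle$ is coercive on the closed set $\operatorname{gph}H\cap(\mathbb B[x,r]\times\mathbb R^n)$, so it has a minimizer $(u_j,v_j)$ there. Comparison with $(x,y)$ gives
$$\tfrac j2\|v_j-y\|^2\le\|u_j-x\|\le\kappa\|v_j-y\|.$$
Thus $y_j^*:=j(v_j-y)$ has norm at most $2\kappa$, and $(u_j,v_j)\to(x,y)$. For large $j$ the constraint $u\in\mathbb B[x,r]$ is inactive, so the negative gradient $(e,-y_j^*)$ is a regular normal to $\operatorname{gph}H$ at $(u_j,v_j)$. Let $y^*$ be a cluster point of $(y_j^*)$. ∎

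**Proposition 5.1.** *Assume (S) and the hypotheses of Corollary 3.1 with $p=0$. Then there are $\kappa\ge1$ and $c>0$ such that, for each $t\in[0,T]$:*

(a) *each $(u,y)\in\operatorname{gph}G_t$ with $\|(u-x(t),y)\|\le c$ admits $(I_n,B)\in\mathcal A_{\rm reg}G_t(u,y)$ with $\|(I_n\mid B)\|_F\le\sqrt{n(1+4\kappa^2)}$;*

(b) *$G_t$ is strongly subregular at $(x(t),0)$ with constant $4\kappa$ and radius $c$.*

**Proof.** Take $a,b,\kappa$ from Corollary 3.1, enlarging $\kappa$ so that $\kappa\ge1$. Take $\beta$ from (S) with $\varepsilon:=1/(4\kappa)$, and put $c:=\min\{a,b,\beta\}$.

For (a), apply Lemma 5.1 at $(u,y)$ to the canonical basis vectors, and use the resulting vectors $y^*$ as the rows of $B$.

For (b), let $y\in G_t(u)$ and $\rho:=\|u-x(t)\|\le c$. If $\|y\|\ge\rho$, there is nothing to prove. Otherwise apply Lemma 5.1 at $(u,y)$ with $e:=(u-x(t))/\rho$. By (S),
$$\rho-2\kappa\|y\|\le\langle e,u-x(t)\rangle-\langle y^*,y\rangle\le\tfrac1{4\kappa}\cdot2\kappa\cdot\rho=\tfrac\rho2,$$
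so $\rho\le4\kappa\|y\|$. ∎

Given $\eta,\gamma>0$, let $\mathcal G_t(u)$ be the set of all $(\hat x,\hat y,A,B)$ such that $(\hat x,\hat y)\in\operatorname{gph}G_t$, $(A,B)\in\mathcal A_{\rm reg}G_t(\hat x,\hat y)$, and
$$\|(\hat x-x(t),\hat y)\|\le\eta\|u-x(t)\|,\qquad\|A^{-1}\|\,\|(A\mid B)\|_F\le\gamma.$$
The method analyzed in the proof of [8, Theorem 5.1] is the following.

**Algorithm 5.1.** Choose $N\in\mathbb N$ and $x_0\in\mathbb R^n$, and put $h:=T/N$ and $t_k:=kh$. For $k=0,\dots,N-1$:

1. If $0\in G_{t_{k+1}}(x_k)$, put $x_{k+1}:=x_k$.
2. Otherwise choose $(\hat x,\hat y,A,B)\in\mathcal G_{t_{k+1}}(x_k)$ and put $x_{k+1}:=\hat x-A^{-1}B\hat y$.

We use the following regularity condition.

**(R)** There is $\alpha>0$ such that $0\notin G_t(u)$ and $\mathcal G_t(u)\ne\emptyset$ whenever $t\in[0,T]$ and $0<\|u-x(t)\|\le\alpha$.

Under the hypotheses of Proposition 5.1, condition (R) holds for every $\eta>0$, with $\gamma:=\sqrt{n(1+4\kappa^2)}$ and $\alpha:=c/\max\{1,\eta\}$. Indeed, (b) excludes other zeros. Part (a) provides matrices at every graph point that satisfies the bound with $\eta$, and $(x(t),0)$ is such a point.

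The next proof is the Newton estimate of [5, Proposition 4.3] combined with the induction of [8, Theorem 5.1]. The order $o(h)$ appears in [9]. We claim no novelty for either.

**Theorem 5.1.** *Assume (S) and (R), and let $x(\cdot)$ be Lipschitz with constant $\ell>0$. For each $\theta\in(0,1]$ there is $N_0$ such that, for $N>N_0$ and $x_0\in\mathbb B[x(0),\ell h]$, Algorithm 5.1 is well defined and every run satisfies*
$$\max_{1\le k\le N}\|x_k-x(t_k)\|\le\theta\ell h.$$

**Proof.** Take $\beta$ from (S) with $\varepsilon:=\theta/(2\eta\gamma)$, and choose $N_0$ with $2\ell T/N_0\le\min\{\alpha,\beta/\eta\}$. Suppose that $\|x_k-x(t_k)\|\le\ell h$, and put $z:=x(t_{k+1})$. Then $\|x_k-z\|\le2\ell h\le\alpha$.

If $x_k=z$, then $x_{k+1}=z$. Otherwise, by (R), step 2 applies and can be carried out, and $\|(\hat x-z,\hat y)\|\le2\eta\ell h\le\beta$. Applying (S) to each row of $(A\mid B)$ gives
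$$\|x_{k+1}-z\|\le\|A^{-1}\|\,\|A(\hat x-z)-B\hat y\|\le\varepsilon\gamma\,\|(\hat x-z,\hat y)\|\le\theta\ell h.$$
Induction on $k$ finishes the proof. ∎

**Remark 5.1.** In [8, Theorem 5.1], other zeros near $x(t)$ are allowed, and $\mathcal G_t(u)\neq\emptyset$ is required only when $0\notin G_t(u)$. This does not control step 1. For $n=1$, $G_t\equiv\{0\}$, and $x(t)=t$, that requirement is void, and (S) holds because $x^*=0$ and $y=0$. Yet the iterates never leave $x_0$. This is why (R) excludes other zeros.

## 6 Conclusion

Uniformity of strong subregularity around the points of a compact set follows directly from the definition and sequential compactness, in arbitrary normed spaces. At the reference points themselves, the constant is uniform but the radius need not be. A uniform radius exists if a common radius is assumed locally. In finite dimensions it also exists along uniformly semismooth\* paths, where the grid error estimate of the path-following method therefore holds.

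## References

[1] M. Benko, P. Mehlitz, Isolated calmness of perturbation mappings and superlinear convergence of Newton-type methods, *J. Optim. Theory Appl.* 203 (2024).

[2] R. Cibulka, A. L. Dontchev, A. Y. Kruger, Strong metric subregularity of mappings in variational analysis and optimization, *J. Math. Anal. Appl.* 457 (2018), 1247–1282.

[3] R. Cibulka, J. Preininger, T. Roubal, On uniform regularity and strong regularity, *Optimization* 68 (2019), 549–577.

[4] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, V. M. Veliov, An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities, *SIAM J. Control Optim.* 51 (2013), 1823–1840.

[5] H. Gfrerer, J. V. Outrata, On a semismooth\* Newton method for solving generalized equations, *SIAM J. Optim.* 31 (2021), 489–517.

[6] H. Gfrerer, J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, *J. Math. Anal. Appl.* 508 (2022), 125895.

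[7] T. Roubal, A note on the uniformity of strong subregularity around the reference point, *Kybernetika* 61 (2025), 635–646; arXiv:2505.03605.

[8] T. Roubal, J. Valdman, On semismooth\* path-following method and uniformity of strong metric subregularity at/around the reference point, arXiv:2410.23871 (2024).

[9] T. Roubal, J. Valdman, On semismooth\* path-following method for parametric inclusions, *Set-Valued Var. Anal.* 33 (2025), article 46.
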